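\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\sf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\CC}{\mathrm{CC}}

\begin{document}

\title{Higher Correlations Determine the Communication Cost\\
of Basis-free Statistics of Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $s$ servers holds an $n\times n$ positive semidefinite matrix $A_t$ of norm
at most one, such as the covariance matrix of its data. We determine, up to a
constant factor, the communication needed to estimate any continuous statistic of
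these matrices that does not depend on the choice of basis. For fixed $s$ and any
fixed error $\eps$ outside a countable set, the cost is either bounded or
$\Theta(n^{1-1/(D-1)})$ bits. Here $D$ is the least order for which the
correlations $\tr(A_{t_1}^{p_1}\cdots A_{t_D}^{p_D})$ determine the statistic to
within $\eps$. Thus the only possible exponents are $0,\frac12,\frac23,\frac34,\ldots$.
The lower bound allows unlimited interaction. For a sum $\sum_i f(\lambda_i)$ over
the eigenvalues of the pooled matrix, $D$ is exactly the approximate degree of $f$
once $s$ is a large enough constant.
\end{abstract}

\section{Introduction}

When a data set is spread over several servers, one would like to learn about it
without moving it. Kannan, Vempala and Woodruff \cite{KVW} studied two problems of
this kind. One is PCA of a matrix that is the sum of the servers' matrices. The
other is estimating $\sum_i f(x_i)$ for a vector $x$ that is the sum of the servers'
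vectors. They showed that for non-negative vectors and many functions $f$, including
all frequency moments, the second problem takes a number of words independent of the
dimension. Nearly optimal bounds for the moments are now known \cite{EKM,WXZ}.

We put the two problems together. Server $t$ holds a positive semidefinite matrix
$A_t$, and we want $\sum_i f(\lambda_i)$, where the $\lambda_i$ are the eigenvalues
of the pooled matrix $\bar A=(A_1+\cdots+A_s)/s$. For diagonal matrices this is the
vector problem. In general the servers have no common coordinates to sample from.
Does non-negativity still remove the dependence on the dimension, and if not, what
property of $f$ governs the cost? We answer this for every continuous $f$, as a
special case of a theorem about joint statistics of $A_1,\ldots,A_s$.

We begin with the definitions. A \emph{tuple} is a list $A=(A_1,\ldots,A_s)$ of real
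symmetric matrices of a common size with $0\preceq A_t\preceq I$. Bounded symmetric
matrices reduce to this case by shifting and scaling. Write $\ntr$ for the trace
divided by the size. A \emph{correlation of order $D$} is a function
\[
A\mapsto \ntr\big(A_{t_1}^{p_1}A_{t_2}^{p_2}\cdots A_{t_D}^{p_D}\big),
\qquad t_i\in[s],\quad p_i\in\{0,1,2,\ldots\}.
\]
The order counts factors, each of which one server can compute alone. It puts no
limit on the degree. Since $p_i=0$ is allowed, order $D$ includes all lower orders.

A \emph{(continuous, basis-free) statistic} is a real function $F$ on tuples of all
sizes that is a uniform limit of polynomials in correlations. By the Weierstrass
theorem, the following are statistics: the spectral sum $F_f(A)=\ntr f(\bar A)$ for
continuous $f:[0,1]\to\R$; the normalized variance captured by the top $\alpha n$
principal components, $\min_{\lambda\in[0,1]}[\alpha\lambda+\ntr(\bar A-\lambda I)_+]$;
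and the fidelity $\ntr(A_1^{1/2}A_2A_1^{1/2})^{1/2}$. The rank and the top eigenvalue
are not continuous in this sense, and we do not treat them. Define
\begin{equation}\label{eD}
e_D(F)=\tfrac12\sup\big\{|F(a)-F(b)| :\ \text{the tuples $a,b$ agree on all
correlations of order $D$}\big\}.
\end{equation}
The sequence $e_D(F)$ is non-increasing and tends to $0$. It does not involve $n$.

\paragraph{Model.}
We use the coordinator model, as in \cite{KVW}. Each server talks to a central
processor (CP), which must output $F(A)\pm\eps$ with probability at least $2/3$ on
every tuple of size $n$. Coins are public and the number of rounds is unrestricted.
Let $\CC_\eps(F,n)$ be the least worst-case number of bits exchanged. Inputs may be
real, with Borel message functions, or have $O(\log n)$-bit entries; our bounds hold
in both cases. We fix $s\ge2$, $F$ and $\eps>0$, and let $n$ grow. Hidden constants
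may depend on all three.

\paragraph{Our Results}
\paragraph{Basis-free statistics.}
The main theorem says that the numbers (\ref{eD}) determine the cost.

\begin{theorem}\label{thm:main}
Let $F$ be a statistic and let $D\ge2$.
\begin{enumerate}
\item[(a)] If $\eps>e_D(F)$, then $\CC_\eps(F,n)=O(n^{1-1/(D-1)})$, and $O(D)$ rounds suffice.
\item[(b)] If $\eps<e_{D-1}(F)$, then $\CC_\eps(F,n)=\Omega(n^{1-1/(D-1)})$.
\end{enumerate}
\end{theorem}

So, unless $\eps$ equals one of the $e_D(F)$, the cost is $O(1)$, $\Theta(n^{1/2})$,
$\Theta(n^{2/3})$, $\Theta(n^{3/4})$, and so on. Estimating finitely many
correlations is always an optimal strategy. We leave open the threshold values of
$\eps$ and the dependence of the constants on $s$ and $\eps$.

The exponent $1-1/(D-1)$ appears as an upper bound in the multi-pass algorithm of
Braverman et al.\ \cite{BCK} for $\tr A^D$. Our estimator for a single correlation is
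a quantized version of theirs. The main new content is part (b), which shows that
\emph{every} pair of tuples agreeing to order $D-1$ gives a hard problem.

The closest earlier lower bound with unrestricted interaction is due to Arunachalam,
Girish and Lifshitz \cite{AGL}, following Klauck and Lim \cite{KL}. It is
$\Omega(\sqrt n)$ for the trace of a product of four unitaries held alternately by two
players.\footnote{It is remarked in \cite{AGL} that $\sqrt n$ is tight for their promise
problem, by extending a three-matrix protocol of \cite{KL}. No such protocol can estimate
the normalized trace to an arbitrarily small constant error. Indeed,
Theorem~\ref{thm:moments} with $s=2$ and $f(x)=x^4$ gives $\Omega(n^{2/3})$ for
$\ntr(A_1A_2A_1A_2)$, and each $A_t$ is an average of two unitaries.}
We know of no earlier bound above $\sqrt n$ for any statistic in this model.
Streaming lower bounds for functions of singular values are known for one pass
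\cite{LW,Yang} and for a number of passes limited in terms of $\eps$ \cite{AKSY}.
Those derived from set disjointness use polynomially many players and large
eigenvalues (see \cite{BCK}).

\paragraph{Spectral sums and frequency moments.}
For spectral sums we can identify the order $D$. For $\Gamma\subseteq[0,1]$, let
$E_D(f;\Gamma)$ be the least uniform error on $\Gamma$ of an approximation to $f$ by a
polynomial of degree at most $D$. Put $E_D(f)=E_D(f;[0,1])$.

\begin{theorem}\label{thm:degree}
For every continuous $f:[0,1]\to\R$ and every $D\ge1$,
\[
E_D\big(f;\{0,\tfrac1s,\tfrac2s,\ldots,1\}\big)\ \le\ e_D(F_f)\ \le\ E_D(f).
\]
If $D\ge2$ and $E_D(f)<\eps<E_{D-1}(f)$, then for every $s\ge s_0(f,\eps)$, estimating
$\tr f(\bar A)$ to within $\eps n$ takes $\Theta(n^{1-1/(D-1)})$ bits.
\end{theorem}

Classical approximation rates \cite{Timan} now give the exponent as $\eps\to0$. It is
$1-\Theta(\eps)$ for $f(x)=\sqrt x$, which is the nuclear norm of row-partitioned data.
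It is $1-\Theta(\sqrt\eps)$ for the entropy $-x\ln x$, and $1-\Theta(1/\ln(1/\eps))$ for
the regularized log-determinant $\ln(1+x)$.

A streaming algorithm with $r$ passes and $S$ bits of space gives a protocol with
$O(rsS)$ bits. So the lower bound also holds for turnstile algorithms with a constant
number of passes. There it is matched, up to logarithmic factors, by applying
\cite{BCK} to each monomial of the approximating polynomial. Moments and polynomial
approximation are known to govern related problems in the matrix--vector query model
\cite{DEM,MMS} and in quantum complexity \cite{JLS}. Those results do not constrain
servers that may send arbitrary functions of their data.

Our last result holds for every $s\ge2$ and says how much of the dimension-free
behavior found in \cite{KVW} survives for matrices.

\begin{theorem}\label{thm:moments}
Let $f$ be a polynomial of degree $p\ge2$. Put $D=p$ if $s\ge3$, and
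$D=2\lfloor p/2\rfloor$ if $s=2$. Then $\CC_\eps(F_f,n)=\Theta(n^{1-1/(D-1)})$ for all
small enough $\eps$. If $f$ is continuous and not a polynomial, then for every $\xi>0$
there is $\eps>0$ with $\CC_\eps(F_f,n)=\Omega(n^{1-\xi})$.
\end{theorem}

Hence the cost is independent of $n$ at all accuracies exactly when $f$ is a polynomial
of degree at most $2$, or at most $3$ if there are only two servers.

To prove the lower bound we hide many copies of $a$ or of $b$ in a random basis, next to
a little independent noise, and change the copies one at a time. The effect of one change
on a $k$-bit transcript has an expansion in powers of $\sqrt{k/n}$. Its terms of degree
below $D$ cancel. Bounding the other terms one transcript at a time would give only
$n^{1-2/D}$. We save a further factor $\sqrt k$ by averaging over transcripts.
The use of the whole partition into rectangles is in the spirit of the Gap-Hamming bound
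of Chakrabarti and Regev \cite{CR}. Girish, Sinha, Tal and Wu \cite{GSTW} obtained a
saving of this kind at the first two Fourier levels for two players, using martingales.
We need it in every degree and for any number of servers, and we get it from a
second-moment identity. Our smoothing step, Lemma~\ref{lem:tail}, plays the role of the
Radon transform estimate of Klartag and Regev \cite{KR}.

\section{Basis-free Statistics}

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor,
$\|\cdot\|_{\op}$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a
random variable. The following properties hold for correlations and pass to polynomials
and uniform limits, so they hold for every statistic.
\begin{itemize}
\item[(F1)] $F$ is unchanged by a common orthogonal conjugation of the $A_t$, and by
replication $A_t\mapsto I_N\otimes A_t$.
\item[(F2)] For every $\eta>0$ there is $\delta>0$ such that, for tuples of any size $n$,
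$F$ changes by at most $\eta$ if each $A_t$ moves by at most $\delta\sqrt n$ in
$\|\cdot\|$, or if a tuple of size at most $\delta n$ is added as a direct summand.
\end{itemize}

\subsection{Upper bound for basis-free statistics}

The first ingredient estimates $\ntr(B_D\cdots B_1)$, where each $B_i$ is known to one
server and $\|B_i\|_{\op}\le1$. Let $k=\lceil n^{1-1/(D-1)}\rceil$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\medskip
{\sc Correlation($B_1,\ldots,B_D$)}
\begin{enumerate}
\item Let $w_0$ be a public, uniformly random standard basis vector.
\item For $i=1,\ldots,D-1$:
\begin{enumerate}
\item Draw fresh public standard Gaussian vectors $h_1,\ldots,h_k\in\R^n$.
\item The owner of $B_i$ computes $x=B_iw_{i-1}$. Independently for each $l$, it sets
$\sigma_l=\operatorname{sign}\langle h_l,x\rangle$ with probability
$\|x\|/\|w_{i-1}\|$, and otherwise lets $\sigma_l$ be a uniform sign.
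\item CP relays the signs, and all servers set
$w_i=\sqrt{\pi/2}\,\|w_{i-1}\|\cdot\frac1k\sum_l\sigma_lh_l$.
\end{enumerate}
\item The owner of $B_D$ computes $Z=w_0^TB_Dw_{D-1}$.
\end{enumerate}
}}
\end{center}

\begin{lemma}\label{lem:est}
A correlation of order $D\ge2$ can be estimated to any constant additive error, with any
constant failure probability, using $O(n^{1-1/(D-1)})$ bits and $O(D)$ rounds.
\end{lemma}

\begin{proof}
Given the past, $w_i$ has mean $B_iw_{i-1}$ and covariance at most
$\frac2k\|w_{i-1}\|^2I$. Hence $\E Z=\ntr(B_D\cdots B_1)$. The matrices
$\Sigma_i=\E[w_iw_i^T\mid w_0]$ satisfy
$\Sigma_i\preceq B_i\Sigma_{i-1}B_i^T+\frac2k(\tr\Sigma_{i-1})I$. So
$\tr\Sigma_i\le(1+2n/k)^i$, and
\[
\E[Z^2\mid w_0]\le\|\Sigma_{D-1}\|_{\op}\le1+\frac2k\sum_{i=0}^{D-2}(1+2n/k)^i=O(1).
\]
The last server averages a constant number of parallel runs, clips the average to
$[-1,1]$, and reports it to constant precision.
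\end{proof}

Definition (\ref{eD}) asks for exact agreement of infinitely many correlations, whereas
a protocol learns finitely many approximately. The next lemma closes this gap.

\begin{lemma}\label{lem:stable}
For every $\eta>0$ there are $\delta>0$ and finitely many correlations of order $D$ with
the following property. If each of them differs by at most $\delta$ between tuples $a$ and
$b$, then $|F(a)-F(b)|\le2e_D(F)+\eta$.
\end{lemma}

\begin{proof}
Otherwise there are tuples $a^{(j)},b^{(j)}$ with
$|F(a^{(j)})-F(b^{(j)})|>2e_D(F)+\eta$, for which the difference in each correlation of
order $D$ tends to $0$. By (F1) we may give them a common size $M_j\to\infty$. We modify
them until they agree exactly.

\emph{Rounding the spectra.} Along a subsequence, the eigenvalue distribution of
$a^{(j)}_t$ converges weakly to some $\mu_t$, for each $t$. That of $b_t^{(j)}$ has the same
limit, since its moments are correlations of order one. Choose a step function
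$r:[0,1]\to[0,1]$ whose jumps avoid the atoms of all the $\mu_t$. By (F2) we can take it so
close to the identity that applying it to all matrices of a tuple changes $F$ by at most
$\eta/4$.

For every $\xi>0$ there is a polynomial $u:[0,1]\to[0,1]$ with
$\int(u-r)^2d\mu_t<\xi$ for all $t$. As $r$ is continuous $\mu_t$-almost everywhere,
$\|u(a^{(j)}_t)-r(a^{(j)}_t)\|^2\le\xi M_j$ for large $j$, and likewise for $b^{(j)}$.
A correlation of order $D$ of $(u(a_t))_t$ is a fixed linear combination of correlations of
order $D$ of $a$. Letting $\xi\to0$, we see that the differences of correlations still tend
to $0$ after $r$ is applied. We apply it.

All eigenvalues now lie in a fixed finite set $\Gamma$. Their multiplicities in $a_t^{(j)}$
and $b_t^{(j)}$ differ by $o(M_j)$. We change $o(M_j)$ eigenvalues of $b_t^{(j)}$ to make
them equal. This changes $F$ and each correlation by $o(1)$.

\emph{Removing the remaining discrepancy.} For a tuple $c$ with eigenvalues in $\Gamma$, let
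$\phi(c)$ list the unnormalized traces of all products of $D$ spectral projections, indexed
by $([s]\times\Gamma)^D$. The map $\phi$ is additive under direct sums. Each projection is a
fixed polynomial in its matrix, so $\|\phi(a^{(j)})-\phi(b^{(j)})\|=o(M_j)$. Conversely,
tuples of the same size with the same $\phi$ agree on all correlations of order $D$.

Consider all curves $c(x)=(e^{xZ_t}c_te^{-xZ_t})_t$, where $c$ is such a tuple, of any size,
and the $Z_t$ are skew-symmetric. Let $V$ be the span of the vectors
$\frac{d}{dx}\phi(c(x))|_{x=0}$. By integration, $\phi(c(x))-\phi(c(0))\in V$. Symmetric
matrices with the same spectrum are conjugate by a rotation, and every rotation is some
$e^Z$. Hence $\phi(a^{(j)})-\phi(b^{(j)})\in V$.

Choose curves $c^1,\ldots,c^v$ whose derivative vectors form a basis of $V$, and put
$c[x]=\bigoplus_ic^i(x_i)$ for $x\in\R^v$. By the inverse function theorem, the vectors
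$\phi(c[x])-\phi(c[0])$ cover a neighborhood of $0$ in $V$. So there are integers
$K_j=o(M_j)$ and points $x^{(j)}$ with
\[
K_j\big(\phi(c[x^{(j)}])-\phi(c[0])\big)=\phi(a^{(j)})-\phi(b^{(j)}).
\]
Add $K_j$ copies of $c[0]$ to $a^{(j)}$ and $K_j$ copies of $c[x^{(j)}]$ to $b^{(j)}$.
The new tuples agree exactly to order $D$. By (F2) their values of $F$ differ by at least
$2e_D(F)+\eta/2-o(1)$, contradicting (\ref{eD}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Apply Lemma~\ref{lem:stable} with $\eta=\eps-e_D(F)$. Estimate each of its correlations to
within $\delta/2$ by Lemma~\ref{lem:est}. On the tuples consistent with these estimates, the
values of $F$ lie in an interval of length at most $2e_D(F)+\eta$. CP outputs its midpoint.
\end{proof}

\subsection{Lower bound for basis-free statistics}

For $D=2$, part (b) only says that some communication is needed. This is clear, since by
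(F1) and (F2) the statistic takes values more than $2\eps$ apart in every large size. So let
$D\ge3$. Fix $\eta>0$ and tuples $a,b$ of a common size $M$ that agree to order $D-1$ and
satisfy $F(a)-F(b)>2\eps+4\eta$. Agreement to order one gives orthogonal matrices $O_t$ with
$b_t=O_ta_tO_t^T$.

We construct inputs of size $n=MN$. Each server can pad with zeros to reach other sizes, and
can round its matrix to a valid input with $O(\log n)$-bit entries. By (F2) these steps change
$F$ by $o(1)$.

A \emph{block} is an $n\times M$ matrix of independent standard Gaussians. Server $t$ has
blocks $g_{t,1},\ldots,g_{t,N}$, and its input is
\begin{equation}\label{input}
A_t=H_t^{-1/2}\Big(\sum_jg_{t,j}\,a_t\,g_{t,j}^T\Big)H_t^{-1/2},
\qquad H_t=\sum_jg_{t,j}g_{t,j}^T .
\end{equation}
On the null event that $H_t$ is singular, put $A_t=0$. The protocol sees only $A_t$, not the
blocks. Different positions $j$ are independent, and each is of one of three kinds:
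\begin{itemize}
\item \emph{free}: $g_{1,j},\ldots,g_{s,j}$ are independent blocks;
\item \emph{type $a$}: $g_{t,j}=g$ for all $t$, for a single block $g$;
\item \emph{type $b$}: $g_{t,j}=gO_t$ for all $t$, for a single block $g$.
\end{itemize}
Let $m=\lceil\delta N\rceil$ for a small constant $\delta$. In the distribution
$\mathcal D_a$, the last $m-1$ positions are free and the others have type $a$. In
$\mathcal D_b$, the others have type $b$.

\begin{lemma}\label{lem:gap}
If $\delta$ is small enough and $n$ is large, then $|F(A)-F(a)|\le\eta$ with probability at
least $0.95$ under $\mathcal D_a$. The same holds for $b$ and $\mathcal D_b$.
\end{lemma}

\begin{proof}
Let $Y_t$ be the $n\times n$ matrix $[g_{t,1}\cdots g_{t,N}]$, and let $U_t=H_t^{-1/2}Y_t$ be its
orthogonal polar factor. Then $A_t=U_t(I_N\otimes a_t)U_t^T$. Under $\mathcal D_a$ we have
$\E\|Y_t-Y_1\|^2\le2\delta n^2$.

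Put $\theta=\delta^{1/3}$. Let $U_t'$ be the nearest point to $Y_t/(\theta\sqrt n)$ in the
operator-norm unit ball; it is obtained by truncating the singular values at $1$. Projection
onto a convex set is a contraction, so $\E\|U_t'-U_1'\|^2\le2\theta n$. Also
$\|U_t-U_t'\|^2$ is at most the number of singular values of $Y_t$ below $\theta\sqrt n$. By the
quarter-circle law, its expectation is at most $\theta n$ for large $n$. Hence
$\E\|U_t-U_1\|^2\le12\theta n$. Markov's inequality and (F2) now compare $A$ with the tuple
$(U_1(I_N\otimes a_t)U_1^T)_t$, on which $F$ equals $F(a)$.

Under $\mathcal D_b$, rewrite (\ref{input}) in terms of the blocks $g_{t,j}O_t^T$. This gives the
same construction with $b$ in place of $a$.
\end{proof}

We pass from $\mathcal D_a$ to $\mathcal D_b$ one position at a time. In a single step only the
changing position and the $m-1$ free positions are left random. Renumber them so that the
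changing position is first. Put $\nu=nM$, view a block as a vector in $\R^\nu$, and let $G_t$ be the
$\nu\times m$ matrix whose columns are these $m$ blocks of server $t$. Let $\gamma$ be the standard
Gaussian measure on $\R^{\nu\times m}$. Let $P_a$, $P_b$ and $Q=\gamma^{\otimes s}$ be the laws of
$(G_1,\ldots,G_s)$ when the first position has type $a$, has type $b$, or is free.

Call a Borel rectangle $R=S_1\times\cdots\times S_s$ \emph{invariant} if each $S_t$ is preserved by
\begin{itemize}
\item[(I1)] the maps $G\mapsto GO$ with $O$ an $m\times m$ orthogonal matrix;
\item[(I2)] replacing the first block $g$ by $gO$, where $O$ is an $M\times M$ orthogonal matrix
commuting with $a_t$.
\end{itemize}
Both operations preserve the two sums in (\ref{input}).

\begin{theorem}\label{thm:step}
There are $C$ and $m_0$, depending only on $s$ and $D$, with the following property. Let
$m\ge m_0$ and $\nu\le m^2$, and let $k$ be an integer with $m^{1/4}\le k\le m^{1-1/(D-1)}$. Every
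partition of $(\R^{\nu\times m})^s$ into at most $2^k$ invariant rectangles satisfies
\[
\sum_R|P_a(R)-P_b(R)|\le C\sqrt{k^{D-1}/m^D}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Lemma~\ref{lem:gap}, a correct protocol distinguishes $\mathcal D_a$ from $\mathcal D_b$ with
advantage at least $1/4$. Fix its coins so that this remains true. Suppose it has at most $2^k$
transcripts, where $k=\lfloor c\,m^{1-1/(D-1)}\rfloor$ and $c$ is a small constant.

In one step of the passage from $\mathcal D_a$ to $\mathcal D_b$, condition on all the other typed
positions. The transcripts then partition the values of $(G_1,\ldots,G_s)$ into invariant
rectangles. There are at most $m/\delta$ steps, so by Theorem~\ref{thm:step} the advantage is at most
\[
\frac m\delta\cdot C\sqrt{k^{D-1}/m^D}\le\frac C\delta\,c^{(D-1)/2}<\frac14 ,
\]
a contradiction. Since $m=\Theta(n)$, the protocol uses $\Omega(n^{1-1/(D-1)})$ bits.
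\end{proof}

\subsection{Changing one position}

It remains to prove Theorem~\ref{thm:step}, whose hypotheses we now assume. Put $\rho=k/m$, so that
$\rho\le m^{-1/(D-1)}$. Constants $C$ may depend on $s$, $D$ and the fixed degrees involved.

For a standard Gaussian vector $g$, the Wick power $\wick{g^{\otimes\ell}}$ is the entrywise
projection of $g^{\otimes\ell}$ onto the $\ell$-th Wiener chaos, the span of the Hermite polynomials of
total degree $\ell$. We call the $\ell$ tensor positions \emph{legs}. We use three standard facts
\cite[Chapters 3 and 5]{Janson}.
\begin{itemize}
\item[(W1)] $\E\prod_i\langle T_i,\wick{g^{\otimes\ell_i}}\rangle$ is the sum of the contractions of the
$T_i$ along all perfect matchings of their legs that join no tensor to itself.
\item[(W2)] $\langle T,\wick{g^{\otimes\ell}}\rangle\langle T',\wick{g^{\otimes\ell'}}\rangle$ is a sum over
partial matchings between the legs of $T$ and those of $T'$. In each term the matched legs are
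contracted, and the remaining legs are paired with a single Wick power.
\item[(W3)] For fixed $q$, a polynomial $X$ of bounded degree has $\|X\|_q\le C\|X\|_2$.
\end{itemize}
We also need two known inequalities.

\begin{theorem}[Lata{\l}a \cite{Latala}; see {\cite[Theorem 1.3]{AW}}]\label{thm:latala}
For a tensor $T$ of order $\ell$ and $q\ge2$,
\[
\big\|\langle T,\wick{g^{\otimes\ell}}\rangle\big\|_q\le C_\ell\sum_{\mathcal J}q^{|\mathcal J|/2}
\sup\Big\langle T,\bigotimes_{J\in\mathcal J}x_J\Big\rangle .
\]
The sum is over partitions $\mathcal J$ of the legs, and the supremum is over unit tensors $x_J$ on the
legs in $J$.
\end{theorem}

\begin{theorem}[Chen, Dafnis and Paouris {\cite[Theorem 1]{CDP}}]\label{thm:cdp}
Let $z_1,\ldots,z_q$ be jointly Gaussian vectors, each of them standard, whose joint covariance is at
most $2I$. Then $\E\prod_i|h(z_i)|\le\|h\|_2^q$ for every measurable $h$.
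\end{theorem}

Finally, suppose tensors $x_1,\ldots,x_r$ are contracted along edges, none of which joins a tensor to
itself. Edges may carry orthogonal matrices, and some legs may be left open. Then
\begin{equation}\label{network}
\text{the resulting tensor has norm at most }\textstyle\prod_i\|x_i\|.
\end{equation}
To see this, merge two tensors at a time along all edges between them, using
$\|XY\|\le\|X\|\|Y\|$. If no legs are open, we call the resulting multilinear form a \emph{network}.

\paragraph{Conditional moments of one server.}
For $G\sim\gamma$ and a set $S$ of positive measure, define tensors with $2j$ legs in $\R^\nu$ by
\[
\Psi_j(G)=m^{-j/2}\,\wick{(GG^T)^{\otimes j}},\qquad \psi_j(S)=\E[\Psi_j(G)\mid G\in S],
\]
where the colons denote projection onto the chaos of degree $2j$. Each leg of $G^{\otimes2j}$ has a row
index and a column index, and
\begin{equation}\label{kernel}
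\langle W,\Psi_j(G)\rangle=\big\langle m^{-j/2}\,W\otimes I_m^{\otimes j},\ \wick{G^{\otimes2j}}\big\rangle .
\end{equation}
Here $W$ acts on the row indices, and $I_m^{\otimes j}$ joins the column indices in $j$ pairs. Let
$\|W\|_{\inj}$ be the supremum of $\langle W,Z_1\otimes\cdots\otimes Z_j\rangle$ over $\nu\times\nu$
matrices with $\|Z_i\|\le1$.

\begin{lemma}\label{lem:mom}
If $\gamma(S)\ge e^{-k}$ and $j\ge1$, then for every $W$,
\[
|\langle W,\psi_j(S)\rangle|\le C\big(k^{j/2}\|W\|_{\inj}+k^{(j-1)/2}\|W\|\big).
\]
In particular, $\|\psi_j(S)\|\le Ck^{j/2}$.
\end{lemma}

\begin{proof}
By H\"older's inequality, the left side is at most $e\,\|\langle W,\Psi_j\rangle\|_k$. Apply
Theorem~\ref{thm:latala} to (\ref{kernel}) with $q=k$. Given $\mathcal J$, form a multigraph whose
vertices are the parts of $\mathcal J$ and whose edges are the $j$ pairs. Suppose it has $c$ connected
components and $u$ edges that are not loops. Then $|\mathcal J|-u\le c\le j$.

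Let $Z$ be obtained from $\bigotimes x_J$ by contracting the column indices along the pairs. A loop is a
partial trace and multiplies the norm by at most $\sqrt m$. With (\ref{network}) this gives
$\|Z\|\le m^{(j-u)/2}$. The contribution of $\mathcal J$ is the supremum of
$k^{|\mathcal J|/2}m^{-j/2}\langle W,Z\rangle$, and since $k\le m$,
\[
k^{|\mathcal J|/2}m^{-j/2}\|Z\|\le k^{|\mathcal J|/2}m^{-u/2}\le k^{c/2}.
\]
If $c\le j-1$, the contribution is therefore at most $k^{(j-1)/2}\|W\|$. If $c=j$, each component contains
exactly one pair. Then $Z$ is a tensor product of $j$ matrices, and the contribution is at most
$k^{j/2}\|W\|_{\inj}$.
\end{proof}

Now regard $\psi_d(S)$ as a vector and $\psi_{2d}(S)$ as a symmetric matrix on the same space. The next
lemma says that this matrix nearly dominates $\psi_d\psi_d^T$, with an error that is small in two norms.

\begin{lemma}\label{lem:split}
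If $\gamma(S)\ge e^{-k}$ and $d\ge1$, then $\psi_{2d}(S)=X+Y$ for symmetric matrices with
\[
X\succeq\psi_d(S)\psi_d(S)^T,\qquad\tr X\le Ck^d,\qquad\|Y\|_{\op}\le Ck^{d-1},\qquad\|Y\|\le Ck^{d-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\psi_{2d}-\psi_d\psi_d^T$. We first show that
\begin{equation}\label{lower}
\Delta\succeq-Ck^{d-1}I .
\end{equation}
For a unit tensor $w$, expand $\langle w,\Psi_d\rangle^2$ by (\ref{kernel}) and (W2). The empty matching
gives $w^T\Psi_{2d}w$. Consider a matching with $r\ge1$ edges. On the row indices it produces a tensor $w'$
with $\|w'\|\le1$, by (\ref{network}). On the column indices, its edges and the $2d$ pairs form $2d-r$ paths
and some number $c$ of cycles. A path acts as a new pair, and a cycle gives a factor $m$. After reordering
the legs of $w'$, the term is
\[
m^{c-r/2}\langle w',\Psi_{2d-r}\rangle .
\]
Each cycle uses at least two edges of the matching, so $c\le\lfloor r/2\rfloor$. By Lemma~\ref{lem:mom}, the
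expectation of the term given $S$ has absolute value at most $Cm^{-1/2}k^{d-1/2}$ if $r=1$, and at most
$Ck^{d-r/2}$ if $r\ge2$. Both are at most $Ck^{d-1}$. Since
$\E[\langle w,\Psi_d\rangle^2\mid S]\ge\langle w,\psi_d\rangle^2$, we obtain (\ref{lower}).

A matrix $W$ on this space has $\|W\|_{\inj}\le\|W\|_{\op}$. So Lemma~\ref{lem:mom}, used for $j=2d$ and
$j=d$, gives
\begin{equation}\label{upper}
|\langle W,\Delta\rangle|\le C\big(k^d\|W\|_{\op}+k^{d-1/2}\|W\|\big).
\end{equation}
Let $\Delta_1$ be the part of the spectral decomposition of $\Delta$ given by its $k$ largest positive
eigenvalues, or by all of them if there are fewer. Taking $W$ in (\ref{upper}) to be the projection onto
those eigenvectors gives $\tr\Delta_1\le Ck^d$. Every other positive eigenvalue is then at most $Ck^{d-1}$.
Together with (\ref{lower}), this shows that $Y=\Delta-\Delta_1$ has $\|Y\|_{\op}\le Ck^{d-1}$. Taking $W=Y$
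in (\ref{upper}) gives $\|Y\|^2\le C(k^{2d-1}+k^{d-1/2}\|Y\|)$, so $\|Y\|\le Ck^{d-1/2}$. Set
$X=\psi_d\psi_d^T+\Delta_1$.
\end{proof}

\paragraph{Averaging over the partition.}
Call a rectangle of the partition \emph{large} if $Q(R)\ge e^{-k}$. Each side of a large rectangle has
measure at least $e^{-k}$. The other rectangles have total $Q$-measure at most $(2/e)^k$. Since
$k\ge m^{1/4}$, Cauchy--Schwarz gives, for large $m$,
\begin{equation}\label{small}
\Big|\E_Q\Lambda-\sum_{R\text{ large}}\int_R\Lambda\,dQ\Big|\le m^{-D}
\qquad\text{whenever }\|\Lambda\|_2\le m^{C}.
\end{equation}
As $\nu\le m^2$, this applies to every polynomial in $G_1,\ldots,G_s$ of bounded degree whose coefficients
are at most $m^{C}$ in absolute value.

\begin{lemma}\label{lem:key}
Let $d_1,\ldots,d_s\ge0$ have sum $d\ge1$, and let $\tau$ be a network whose $t$-th argument has $2d_t$ legs
in $\R^\nu$. Then
\[
\sum_{R\text{ large}}Q(R)\,\tau\big(\psi_{d_1}(S_1),\ldots,\psi_{d_s}(S_s)\big)^2\le Ck^{d-1}.
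\]
\end{lemma}

Lemma~\ref{lem:mom} alone would give $k^d$ on the right.

\begin{proof}
Omit the arguments with $d_t=0$, which equal $1$. Let $\tau_2$ be the multilinear form on matrices defined by
$\tau_2((x_ty_t^T)_t)=\tau((x_t)_t)\,\tau((y_t)_t)$. It consists of two copies of $\tau$, so it is also a
network. Put $\Lambda=\tau_2((\Psi_{2d_t}(G_t))_t)$. Under $Q$ its arguments are independent and have mean
zero, so $\E_Q\Lambda=0$. They remain independent given a rectangle. Thus (\ref{small}) gives
\begin{equation}\label{zero}
\sum_{R\text{ large}}Q(R)\,\tau_2\big((\psi_{2d_t}(S_t))_t\big)\le1 .
\end{equation}
For a large $R$, write $\psi_{2d_t}(S_t)=X_t+Y_t$ as in Lemma~\ref{lem:split} and expand.
\begin{itemize}
\item The term with no $Y_t$ is at least $\tau((\psi_{d_t}(S_t))_t)^2$, because
$\bigotimes_tX_t\succeq\bigotimes_t\psi_{d_t}\psi_{d_t}^T$.
\item In a term with exactly one $Y_t$, diagonalize every other $X_{t'}$. Inserting unit eigenvectors in the
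other arguments of $\tau$ leaves a vector of norm at most $1$, by (\ref{network}). So the term has absolute
value at most $\|Y_t\|_{\op}\prod_{t'\ne t}\tr X_{t'}\le Ck^{d-1}$.
\item A term with two or more $Y_t$ is bounded by the product of the Euclidean norms of its arguments, by
(\ref{network}). As $\|X_t\|\le\tr X_t$, this is at most $Ck^{d-1}$.
\end{itemize}
Substituting these bounds in (\ref{zero}) proves the lemma.
\end{proof}

\paragraph{The law of one block.}
For a set $S$ of positive measure, let
\[
K_S(g)=\Pr[G\in S\mid\text{the first column of $G$ is $g$}]\,/\,\gamma(S).
\]
This is the density of the first column given $S$, relative to the standard Gaussian. Write $K_S^{=\ell}$ for
its component in the $\ell$-th chaos, and $K_S^{\le L}$ for the sum of these up to degree $L$. If $S$ satisfies
(I1) and $v$ is a uniform unit vector in $\R^m$, then
\begin{equation}\label{radon}
\E_g[K_S(g)h(g)]=\E[h^*(G)\mid G\in S],\qquad\text{where }h^*(G)=\E_v\,h(Gv).
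\end{equation}
Apply this to the entries of $\wick{g^{\otimes\ell}}$. The odd moments of $v$ vanish, and $\E v^{\otimes2d}$ is the
sum of the $(2d-1)!!$ pairing tensors divided by $m(m+2)\cdots(m+2d-2)$. Hence the odd components of $K_S$
vanish, and
\begin{equation}\label{components}
K_S^{=2d}(g)=c_d\,m^{-d/2}\big\langle\psi_d(S),\wick{g^{\otimes2d}}\big\rangle,\qquad
c_d=\frac{(2d-1)!!\;m^d}{(2d)!\;m(m+2)\cdots(m+2d-2)}\le1 .
\end{equation}

\begin{lemma}\label{lem:tail}
Fix $L$ and let $m$ be large. If $S$ satisfies (I1) and $\gamma(S)\ge e^{-k}$, then $\|K_S\|_2\le2$ and
$\|K_S-K_S^{\le L}\|_2\le C\rho^{L/4}$.
\end{lemma}

\begin{proof}
In this proof $C_0$ denotes absolute constants. Let $h$ have norm $1$ and lie in the $\ell$-th chaos, with
$2\le\ell\le k$. Put $q=2\lceil k/\ell\rceil$ and $r=q\ell/2$, so that $q\le r\le2k$. For independent uniform unit
vectors $v_1,\ldots,v_q$,
\[
\|h^*\|_q^q=\E_{v_1,\ldots,v_q}\,\E_G\prod_{i=1}^qh(Gv_i).
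\]
Let $I+B$ be the Gram matrix of the $v_i$, and let $\theta=\|B\|_{\op}$. The vectors $Gv_i$ have joint covariance
$(I+B)\otimes I_\nu$. By (W1), the inner expectation is a homogeneous polynomial of degree $r$ in the entries of $B$.
The matrix $I+B/\theta$ has unit diagonal and lies between $0$ and $2I$. Applying Theorem~\ref{thm:cdp} to that
covariance shows that the inner expectation has absolute value at most $\theta^r$.

With probability at least $1-2e^{-u^2/C_0}$, the singular values of $[v_1\cdots v_q]$ are within
$(C_0\sqrt q+u)/\sqrt m$ of $1$ \cite[Theorem 5.58]{Vershynin}. Since $q\le r\le m$, this gives
$\|\theta\|_r\le C_0\sqrt{r/m}$. So $\|h^*\|_q\le\|\theta\|_r^{\ell/2}\le(C_0\rho)^{\ell/4}$. By (\ref{radon}),
H\"older's inequality and $e^{k/q}\le e^{\ell/2}$,
\[
\|K_S^{=\ell}\|_2\le(C_0\rho)^{\ell/4}\qquad(2\le\ell\le k).
\]
Now let $h$ have norm $1$ and only components of degree above $k$. Then
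\[
\|h^*\|_2^2=\sum_{\ell>k}\E\langle v_1,v_2\rangle^\ell\,\|h^{=\ell}\|_2^2\le\E|\langle v_1,v_2\rangle|^k\le(C_0\rho)^{k/2}.
\]
By (\ref{radon}) and Cauchy--Schwarz, $\|K_S-K_S^{\le k}\|_2\le(e^2C_0\rho)^{k/4}$. Since $K_S^{=0}=1$ and $\rho\to0$,
summing these bounds proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
For a large rectangle $R$, write $K_t=K_{S_t}$. The servers are independent given the block $g$ in the first position, so
\[
P_a(R)=Q(R)\,\E_g\prod_tK_t(g),\qquad P_b(R)=Q(R)\,\E_g\prod_tK_t(gO_t).
\]
Take $L=2D^2$, so that $\rho^{L/4}\le m^{-D/2}$. Let $\tilde K_t=K_t^{\le L}$, and define $\tilde P_a(R)$ and
$\tilde P_b(R)$ by the same formulas with $\tilde K_t$ in place of $K_t$.

\emph{Truncation.} Put $\hat K_t=\min(K_t,|\tilde K_t|)$. Then $0\le\hat K_t\le K_t$ and
$|\hat K_t-\tilde K_t|\le|K_t-\tilde K_t|$. By Lemma~\ref{lem:tail} and (W3),
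$\|\hat K_t\|_{2s}\le\|\tilde K_t\|_{2s}\le C$. Replacing one factor at a time and using H\"older's inequality,
\begin{equation}\label{onesided}
P_a(R)\ge Q(R)\,\E_g\prod_t\hat K_t(g)\ge\tilde P_a(R)-Cm^{-D/2}Q(R).
\end{equation}
Let $\kappa(x,y)=\sum_{\ell\le L}\frac1{\ell!}\langle\wick{x^{\otimes\ell}},\wick{y^{\otimes\ell}}\rangle$ be the kernel of the
projection onto degree at most $L$. Then $\tilde P_a(R)=\int_R\Lambda\,dQ$ for the polynomial
$\Lambda=\E_g\prod_t\kappa(g_{t,1},g)$, and $\E_Q\Lambda=1$. By (\ref{small}),
$\sum_{R\text{ large}}\tilde P_a(R)\ge1-m^{-D}$. Since $P_a$ has total mass $1$, the one-sided bound (\ref{onesided}) now gives
\begin{equation}\label{trunc}
\sum_{R\text{ large}}|P_a(R)-\tilde P_a(R)|+\sum_{R\text{ not large}}P_a(R)\le Cm^{-D/2}.
\end{equation}
The same argument applies to $P_b$, because each $gO_t$ is a standard Gaussian block. It remains to compare $\tilde P_a$ and
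$\tilde P_b$. Their difference is $Q(R)$ times the sum, over $0\le d_1,\ldots,d_s\le L/2$, of
\begin{equation}\label{term}
\E_g\prod_tK_t^{=2d_t}(g)-\E_g\prod_tK_t^{=2d_t}(gO_t).
\end{equation}
Let $d=\sum_td_t$.

\emph{Terms with $d<D$ vanish.} By (I2), the symmetric coefficient tensor of $K_t^{=2d_t}$, which lies in
$(\R^n)^{\otimes2d_t}\otimes(\R^M)^{\otimes2d_t}$, is invariant under the product of the orthogonal groups of the eigenspaces of
$a_t$, acting on the second factor. The invariant tensors of an orthogonal group are spanned by pairings \cite{Weyl}. Applying this
to each eigenspace, we can write $K_t^{=2d_t}(g)$ as a sum of terms
\[
\wick{\big\langle w,\ g\pi_1g^T\otimes\cdots\otimes g\pi_{d_t}g^T\big\rangle},
\]
where $w\in(\R^n)^{\otimes2d_t}$ and the $\pi_i$ are spectral projections of $a_t$. Each $\pi_i$ is a polynomial in $a_t$.
Substituting $gO_t$ for $g$ replaces it by $O_t\pi_iO_t^T$, which is the same polynomial in $b_t$.

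Expand both expectations in (\ref{term}) by (W1). Each matching contributes the product of a contraction over $\R^n$ and a
contraction over $\R^M$. The first involves only the tensors $w$ and is the same on both sides. The second is a product of traces
of products of projections, with $d\le D-1$ projections in all. These traces agree, since $a$ and $b$ have the same size and the
same correlations of order $D-1$.

\emph{Terms with $d\ge D$ are small.} By (\ref{components}) and (W1), each expectation in (\ref{term}) equals
$m^{-d/2}\prod_tc_{d_t}$ times a sum of boundedly many networks evaluated at $(\psi_{d_t}(S_t))_t$. The networks do not depend on
$R$. In the second expectation, the $O_t$ only place orthogonal matrices on the edges. By Lemma~\ref{lem:key} and Cauchy--Schwarz,
the sum over large $R$ of $Q(R)$ times the absolute value of (\ref{term}) is at most
\[
Cm^{-d/2}k^{(d-1)/2}=C\rho^{d/2}k^{-1/2}\le C\sqrt{k^{D-1}/m^D}.
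\]
There are boundedly many such terms. Adding (\ref{trunc}) and its analogue for $P_b$ completes the proof.
\end{proof}

\section{Spectral Sums and Frequency Moments}

By Theorem~\ref{thm:main}, the remaining two theorems are questions about pairs of matrix tuples of fixed size. For the first,
diagonal tuples suffice, through the duality between approximate degree and bounded indistinguishability \cite{BIVW}. The hard
inputs are thus noisy instances of the vector problem of \cite{KVW}, written in a basis that no server knows.

\begin{proof}[Proof of Theorem \ref{thm:degree}]
If $u$ is a polynomial of degree at most $D$, then $\ntr u(\bar A)$ is a linear combination of correlations of order $D$. Hence
$e_D(F_f)\le E_D(f)$.

Let $\Gamma_s=\{0,1/s,\ldots,1\}$. By linear programming duality, there are probability distributions $\mu,\mu'$ on $\Gamma_s$
with the same first $D$ moments and $\int f\,d\mu-\int f\,d\mu'=2E_D(f;\Gamma_s)$. The constraints define a rational polytope, so
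we may take the probabilities to be rational. Form a list of strings $z\in\{0,1\}^s$ in which $z$ has relative frequency
$\mu(|z|/s)/\binom{s}{|z|}$. Let $a_t$ be the diagonal matrix of their $t$-th bits. Define $b$ from $\mu'$ in the same way. Then
$F_f(a)=\int f\,d\mu$ and $F_f(b)=\int f\,d\mu'$.

A correlation of order $D$ of $a$ is the mean of a product of $j\le D$ distinct bits. It equals
\[
\int\frac{sx(sx-1)\cdots(sx-j+1)}{s(s-1)\cdots(s-j+1)}\,d\mu(x),
\]
so it is the same for $b$. Thus $e_D(F_f)\ge E_D(f;\Gamma_s)$.

Finally, $E_D(f;\Gamma_s)\to E_D(f)$ as $s\to\infty$. Indeed, the best approximations on $\Gamma_s$ are bounded there by
$2\max|f|$. Interpolation at $D+1$ well-separated grid points bounds their coefficients. A subsequential limit then approximates
$f$ on $[0,1]$ with error at most $\liminf_sE_D(f;\Gamma_s)$. So if $E_D(f)<\eps<E_{D-1}(f)$, we have
$e_D(F_f)<\eps<e_{D-1}(F_f)$ for all large $s$, and Theorem~\ref{thm:main} applies.
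\end{proof}

With few servers, diagonal tuples are not enough, since correlations of order $s$ determine their joint distribution. We use a
cycle with one sign changed instead. Related cycle constructions appear in \cite{AKSY,JLS}.

\begin{lemma}\label{lem:cycle}
Let $p\ge3$, and suppose that $s\ge3$ or that $p$ is even. If $f$ is continuous and $e_{p-1}(F_f)=0$, then $f$ is a polynomial of
degree less than $p$.
\end{lemma}

\begin{proof}
Split the edges of a $p$-cycle into $s$ matchings, some possibly empty, with adjacency matrices $B_t$. For $0<h\le\min(x,1-x)$, let
$a_t=xI+hB_t$. Let $b$ be the same tuple with one edge negated. Every power of $a_t$ is supported on the diagonal and on the $t$-th
matching. The same power of $b_t$ differs only in the sign on the negated edge. A correlation of order $p-1$ is therefore a sum
over closed walks of fewer than $p$ steps. Such a walk crosses each edge an even number of times, so $a$ and $b$ agree to order
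$p-1$.

The two signed cycles have eigenvalues $y_j=2\cos(\pi j/p)$ for $0\le j<2p$, with $j$ even for $a$ and odd for $b$. The hypothesis
gives
\[
\sum_{j=0}^{2p-1}(-1)^jf(x+hy_j/s)=0\qquad\text{for all such $x$ and $h$}.
\]
For small $h$ the same identity holds, away from the endpoints, for every mollification of $f$. Now $\sum_j(-1)^jy_j^i$ is $0$ for
$i<p$ and is $4p$ for $i=p$. Taylor expansion in $h$ shows that each mollification has zero $p$-th derivative. So $f$ is a locally
uniform limit on $(0,1)$ of polynomials of degree less than $p$, and is itself such a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
If $f$ has degree $p$, then $e_p(F_f)=0$. When $s=2$ and $p$ is odd, two cyclically adjacent factors of any correlation of order $p$
belong to the same server and can be merged. So $e_D(F_f)=0$ in all cases, and Theorem~\ref{thm:main}(a) gives the upper bound. If
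$D=2$, the lower bound holds because $F_f$ is not constant. If $D\ge3$, Lemma~\ref{lem:cycle} gives $e_{D-1}(F_f)>0$, and
Theorem~\ref{thm:main}(b) applies to every smaller $\eps$.

If $f$ is not a polynomial, Lemma~\ref{lem:cycle} gives $e_{D-1}(F_f)>0$ for every even $D\ge4$. Choose such a $D$ with
$1/(D-1)\le\xi$ and apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher
order. \emph{Probab. Theory Related Fields} 162, 2015.

\bibitem{AGL} S. Arunachalam, U. Girish and N. Lifshitz. One clean qubit suffices for quantum communication advantage.
arXiv:2310.02406, 2023.

\bibitem{AKSY} S. Assadi, G. Kol, R. Saxena and H. Yu. Multi-pass graph streaming lower bounds for cycle counting, MAX-CUT,
matching size, and other problems. In \emph{FOCS}, 2020.

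\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering
secrets. In \emph{CRYPTO}, 2016.

\bibitem{BCK} V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff and L. Yang. Matrix norms in data streams: faster,
multi-pass and row-order. In \emph{ICML}, 2018. arXiv:1609.05885.

\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance.
\emph{SIAM J. Comput.} 41, 2012.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random
vectors. \emph{Adv. Math.} 280, 2015.

\bibitem{DEM} M. Derezi\'nski, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{EKM} H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff and P. Zhong. Optimal communication for classic functions in the
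coordinator model and beyond. In \emph{STOC}, 2024. arXiv:2403.20307.

\bibitem{GSTW} U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. In
\emph{FOCS}, 2023.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JLS} Z. Ji, T. Li, C. Shao, X. Wang and Y. Zhang. DQC1-completeness of normalized trace estimation for functions of
log-local Hamiltonians. arXiv:2604.01519, 2026.

\bibitem{KVW} R. Kannan, S. Vempala and D. Woodruff. Principal component analysis and higher correlations for distributed data.
In \emph{COLT}, 2014. arXiv:1304.3162.

\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication.
In \emph{STOC}, 2011.

\bibitem{KL} H. Klauck and D. Lim. The power of one clean qubit in communication complexity. arXiv:1807.07762, 2018.

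\bibitem{Latala} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2006.

\bibitem{LW} Y. Li and D. Woodruff. On approximating functions of the singular values in a stream. In \emph{STOC}, 2016.

\bibitem{MMS} C. Musco, C. Musco, R. Shah, J. Urschel and N. West. Spectral density estimation for normal matrices.
arXiv:2605.31430, 2026.

\bibitem{Timan} A. F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.

\bibitem{Vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

\bibitem{Weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.

\bibitem{WXZ} D. Woodruff, S. Xie and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

\bibitem{Yang} L. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

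\end{thebibliography}

\end{document}
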